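# Four Well-Chosen Shifts of One Periodic Grating Determine Every Integrable Function on $[-\pi,\pi]$

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many shifts of a fixed periodic grating are needed to determine an arbitrary sample, up to a global phase, from its spectrogram at the integer frequencies. We show that the four shifts $0,\pi,\alpha,\alpha+\pi$ of an explicit real-analytic grating determine every integrable function on $[-\pi,\pi]$, and even every periodic distribution, exactly when $\alpha/\pi$ is irrational. Three shifts of any continuous grating fail on some finite sums of point masses. For samples with bounded Fourier coefficients, we give a direct algorithm for recovering the Fourier autocorrelation matrix from finitely many noisy measurements. We prove that the critical Hölder exponent of this problem, in a weighted entrywise norm, is $1/(1+2\beta)$. Here $\beta$ is a Diophantine exponent of $\alpha/\pi$ which vanishes for almost every $\alpha$.**

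***Index Terms*—phase retrieval, spectrogram inversion, coded diffraction patterns, theta functions, Diophantine approximation.**

## I. Introduction

Perlmutter, Sissouno, Viswanathan and Iwen [1] proposed imaging a sample $f$, supported in $[-\pi,\pi]$, through a small number of shifts $t$ of a known $2\pi$-periodic grating $m$. Up to normalization, their measurements are

$$Y_\omega(t):=\left|\frac1{2\pi}\int_{-\pi}^{\pi}f(x)\,m(x-t)\,e^{-i\omega x}dx\right|^2,\qquad\omega\in\mathbb Z.\tag{1}$$

Their guarantee excludes long gaps in the Fourier coefficients of $f$, and the number of shifts grows with the gap length allowed. In this paper we ask whether finitely many shifts of one smooth grating can determine *every* sample, and if so, how many are needed. When samples may contain point masses, the answer is exactly four.

### A. Notation

We identify $f$ with its periodization and write $u_k:=\widehat f(k)=\frac1{2\pi}\int_{-\pi}^\pi f(x)e^{-ikx}dx$. Formula (1) makes sense for measures if $m$ is continuous, and for periodic distributions if $m$ is smooth. Two samples are *equivalent* if they differ by a unimodular constant factor. We let $\|f\|_{H^s}^2:=\sum_k(1+k^2)^s|u_k|^2$ and $\langle y\rangle:=\operatorname{dist}(y,2\pi\mathbb Z)$, and we set $\arg 0:=0$.

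Fix $0<q<1$. Our grating and shifts are

$$m_q(x):=\sum_{p\in\mathbb Z}q^{(p-1/4)^2}e^{ipx},\qquad\mathcal L_\alpha:=\{0,\pi,\alpha,\alpha+\pi\}.$$

For irrational $\alpha/\pi$, let

$$\beta:=\limsup_{p\to\infty}\frac{\log\langle2p\alpha\rangle}{p^2\log q}\in[0,\infty].$$

If $\alpha/\pi$ is not a Liouville number, then $\beta=0$. This covers $\alpha=\pi\sqrt2$ and almost every other choice.

For odd $d$, let $\Omega:=\mathbb Z\cap[-\frac d2,\frac d2]$ and $\mathcal B:=\mathbb Z\cap[-\frac d4,\frac d4]$. Our algorithms receive a noise level $\eta\ge0$ and $4d$ numbers satisfying

$$|\widetilde Y_\omega(t)-Y_\omega(t)|\le\eta,\qquad\omega\in\Omega,\ t\in\mathcal L_\alpha.\tag{2}$$

We put $\epsilon:=\eta+q^{d/4}$ and assume $\epsilon\le1/2$. Constants $c,C>0$ depend only on $q$, $\alpha$, and the exponents $\theta$ and $s$ below. They do not depend on $f$, $d$ or $\eta$.

### B. Main Results

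**Theorem 1.** *Suppose the measurements (1) are known for all $\omega\in\mathbb Z$.*

*(a) If $m=m_q$ and $\alpha/\pi$ is irrational, then the four shifts in $\mathcal L_\alpha$ determine every periodic distribution up to equivalence.*

*(b) For every continuous grating and any three shifts, there are two inequivalent sums of at most 32 point masses in $(-\pi,\pi)$ with the same measurements.*

*(c) For $m=m_q$, any three shifts and any $s\in\mathbb N$, there are two inequivalent functions in $\mathcal C^s(\mathbb R)$, supported in $[-\pi,\pi]$, with the same measurements.*

*(d) For every $\mathcal C^\infty$ grating and every finite set of shifts whose differences lie in $\pi\mathbb Q$, there are two inequivalent functions in $\mathcal C^\infty(\mathbb R)$, supported in $[-\pi,\pi]$, with the same measurements.*

Parts (a) and (d) suggest that stability depends on how well $\alpha/\pi$ can be approximated by rationals. The next theorem determines this dependence.

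**Theorem 2.** *Let $m=m_q$ and let $\alpha/\pi$ be irrational. If $0<\theta<\frac1{1+2\beta}$, then for every $f$ with $\sup_k|u_k|\le1$ and all data satisfying (2), the output $\mathbf X$ of Algorithm 1 obeys*

$$|X_{k,l}-u_k\overline{u_l}|\le C\,q^{-(k-l)^2/2}\,\epsilon^\theta\qquad\text{for all }k,l\in\mathcal B.\tag{3}$$

*If $\theta>\frac1{1+2\beta}$, then no estimator has this property.*

**Remark 1.** The proof shows that $\theta>1$ is impossible even if all real shifts are observed. For almost every $\alpha$, four shifts therefore have the same critical exponent as a continuum of shifts.

Following [1], [2], let $D_n:=\max_{|n'-n|<\kappa/2}|u_{n'}|$ for a positive integer $\kappa$. We say that $f$ has *$\kappa$ Fourier decay* if $|n|\le|n'|$ implies $D_n\ge D_{n'}$.

**Theorem 3.** *In the setting of Theorem 2, let $0<\theta<\frac1{1+2\beta}$, $s>0$ and $\|f\|_{H^s}\le1$. If $\epsilon$ is small enough in terms of $q,\alpha,\theta$, then the output of Algorithm 2 satisfies*

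$$\min_{\vartheta\in[0,2\pi]}\|e^{i\vartheta}f-f_e\|_{L^2(-\pi,\pi)}\le C\,(\log(1/\epsilon))^{-s/2}.$$

*If $f$ also has $\kappa$ Fourier decay, and $\epsilon$ is small enough in terms of $\kappa$ as well, then the bound improves to $C\big(d^{-s}+\epsilon^{\theta s/(10s+5)}\big)$.*

Without noise, these rates are $d^{-s/2}$ and $d^{-s}$. The grating, the shifts and the algorithms do not depend on $\kappa$ or $s$.

### C. Related Work

The method of [1] uses at least $2\kappa$ equispaced shifts of a trigonometric polynomial. It attains the rate $d^{-(s-3)/2}$ for $\mathcal C^s$ functions with $\kappa$ Fourier decay, and [2] extends it to noisy data. With such a mask, some restriction on gaps is unavoidable.

On the real line, Grohs and Liehr [3] proved that no window gives uniqueness on a lattice. Theorem 1(d) is a periodic version of their construction. Uniqueness on the line can be restored by using four windows [4] or a suitable uniformly discrete sampling set [5]. Pohl, Yang and Boche [6] recover generic compactly supported signals at four times the Nyquist rate using several modulations.

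The closest result known to us is that of Chen, Lu, Sun and Zhao [7, Theorem 4.1]. They determine every periodic integrable function from two incommensurate positions, using two different windows and frequencies at least twice as dense as the integers. Theorem 1 uses one grating and only the integer frequencies, and its number of shifts is minimal for the class it covers. We know of no earlier counterpart of the exponent in Theorem 2.

We borrow several ideas. The Gaussian product identity in (5) appears in the work of Gröchenig [8] and of Grohs and Liehr [9] on shift-invariant spaces, and [9] also deconvolves by a theta function. Uniqueness from two reflections whose composition is an irrational rotation is due to Jaming [10]. Propagation along a grid that avoids the roots of a polynomial follows Bodmann and Hammen [11]. Their lower bound in degree $M$ has size $e^{-CM^2\log M}$, whereas we need $e^{-o(M^2)}$. Our results on three shifts rest on a theorem of Heinosaari, Mazzarella and Wolf [12].

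## II. Wigner Deconvolution

In Sections II–IV we take $m=m_q$. In this section we show that the shifts $t$ and $t+\pi$ linearly determine the smoothed Wigner function

$$W_v(t):=\sum_{k+l=v}u_k\overline{u_l}\,q^{(k-l)^2/2}e^{i(k-l)t},\qquad v\in\mathbb Z.$$

If $f$ is a distribution, then $u_k$ and $W_v(t)$ grow at most polynomially, so all sums below converge absolutely. Expanding $m_q$ in (1) gives

$$Y_\omega(t)=\Big|\sum_ku_k\,q^{(\omega-1/4-k)^2}e^{ikt}\Big|^2.\tag{4}$$

Since $(y-k)^2+(y-l)^2=2(y-\frac{k+l}2)^2+\frac{(k-l)^2}2$, it follows that

$$Y_\omega(t)=\sum_vq^{2(\omega-1/4-v/2)^2}\,W_v(t).\tag{5}$$

**Lemma 1.** *For $\sigma\in\{0,1\}$ there is a sequence $\lambda^\sigma$, depending only on $q$, such that $|\lambda^\sigma_j|\le Cq^{|j|}$ and*

$$W_{2j+\sigma}(t)=\sum_{\omega\in\mathbb Z}\lambda^\sigma_{j-\omega}\,\frac{Y_\omega(t)+(-1)^\sigma Y_\omega(t+\pi)}2.\tag{6}$$

*Proof.* Let $c_\sigma:=(2\sigma+1)/4$. We have $W_v(t+\pi)=(-1)^vW_v(t)$, so by (5) the fraction in (6) equals

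$$\sum_{j'}q^{2(\omega-j'-c_\sigma)^2}W_{2j'+\sigma}(t).$$

By Jacobi's triple product, this convolution has the symbol

$$\Theta_\sigma(w):=\sum_jq^{2(j-c_\sigma)^2}w^j=q^{2c_\sigma^2}\prod_{n\ge1}(1-q^{4n})(1+q^{4n-2-4c_\sigma}w)(1+q^{4n-2+4c_\sigma}w^{-1}).$$

Its zeros are simple. Because $4c_\sigma$ is odd, each has the form $-q^j$ with $j$ odd. Thus the only possible poles of $1/\Theta_\sigma$ in $q^2\le|w|\le q^{-2}$ are simple poles at $-q^{\pm1}$.

Let $\lambda_j^\sigma$ be the Laurent coefficients of $1/\Theta_\sigma$ on the unit circle. Subtracting the principal parts and applying Cauchy's estimates gives $|\lambda_j^\sigma|\le Cq^{|j|}$. Convolving with $\lambda^\sigma$ gives (6). ∎

For $n\in\mathbb Z$, define the real-analytic functions

$$\phi_n(x):=\sum_ku_{n+k}\,q^{k^2}e^{ikx},\qquad G_t(x):=\phi_n(x+2t)\overline{\phi_n(-x)}.$$

We suppress the dependence of $G_t$ on $n$. Multiplying the two series and using $k^2+l^2=\frac{(k+l)^2}2+\frac{(k-l)^2}2$, we find

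$$G_t(x)=\sum_vq^{v^2/2}\,W_{2n+v}(t)\,e^{iv(x+t)}.\tag{7}$$

*Proof of Theorem 1(a).* Let $f$ and $g$ have the same measurements. Let $\phi=\phi_0$, and let $\psi$ be the corresponding function for $g$. By Lemma 1 and (7),

$$\phi(x+2t)\overline{\phi(-x)}=\psi(x+2t)\overline{\psi(-x)},\qquad t\in\{0,\alpha\}.$$

If one of $\phi,\psi$ vanishes identically, then by analyticity so does the other, and $f=g=0$. Otherwise $R:=\psi/\phi$ satisfies

$$R(x)\overline{R(-x)}=1=R(x+2\alpha)\overline{R(-x)}\qquad\text{a.e.}$$

Hence $R(x+2\alpha)=R(x)$ almost everywhere. Irrational rotations are ergodic, so $R$ is constant, and the first identity gives $|R|=1$. Comparing Fourier coefficients yields $g=Rf$. ∎

**Remark 2.** Among integrable functions, uniqueness also holds for the positive grating $\sum_pq^{p^2}e^{ipx}$. Now $c_\sigma=\sigma/2$, and the only zero of either symbol on the unit circle is a simple zero of $\Theta_1$ at $-1$. The data therefore determine $W_{2j}$ and $W_{2j+1}+W_{2j-1}$. This suffices, because $W_v\to0$ as $|v|\to\infty$ by the Riemann–Lebesgue lemma.

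**Remark 3.** Lemma 1 and (7) can be applied in each of several variables. Thus the grating $m_q(x_1)m_q(x_2)$ determines every periodic distribution of two variables from the eight shifts $\{0,\pi\}^2\cup((\alpha_1,\alpha_2)+\{0,\pi\}^2)$, provided $\pi,\alpha_1,\alpha_2$ are rationally independent.

## III. Discretization

From here through Section IV, we assume that $\sup_k|u_k|\le1$, that $\alpha/\pi$ is irrational, and that $0<\theta<\frac1{1+2\beta}$. Let $M$ be the least positive even integer with $q^{M^2/4}\le\epsilon$, and put

$$h:=(3M)^{-4},\qquad\gamma:=(h/\pi)^{2M}.$$

Since $M\le C\sqrt{\log(1/\epsilon)}$, we have

$$\log(M^2\gamma^{-5})=O(M\log M)=o(\log(1/\epsilon))\qquad\text{as }\epsilon\to0.\tag{8}$$

For $t\in\{0,\alpha\}$, define $\widetilde W_v(t)$ by (6), with $\widetilde Y$ in place of $Y$ and the sum restricted to $\Omega$. For a fixed $n\in\mathcal B$, let

$$\widetilde G_t(x):=\sum_{|v|\le M}q^{v^2/2}\,\widetilde W_{2n+v}(t)\,e^{iv(x+t)}.\tag{9}$$

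We compare $\widetilde G_t$ with the trigonometric polynomial $H_t$, of degree at most $M$, defined by

$$P(x):=\sum_{|k|\le M/2}u_{n+k}\,q^{k^2}e^{ikx},\qquad H_t(x):=P(x+2t)\overline{P(-x)}.$$

**Lemma 2.** *There is a constant $C_0$, depending only on $q$, such that $\|G_t-H_t\|_\infty\le C_0\epsilon$ for all real $t$, and $\|\widetilde G_t-H_t\|_\infty\le C_0\epsilon$ for $t\in\{0,\alpha\}$.*

*Proof.* The quantities $\phi_n$, $P$, $W_v$ and $Y_\omega$ are bounded in terms of $q$, and $\|\phi_n-P\|_\infty\le Cq^{M^2/4}$. This gives the first estimate. By Lemma 1,

$$|\widetilde W_{2j+\sigma}(t)-W_{2j+\sigma}(t)|\le C\eta+C\sum_{|\omega|>d/2}q^{|\omega|-|j|}\le C\big(\eta+q^{d/2-|j|}\big).$$

If $2j+\sigma=2n+v$, then $|j|\le\frac d4+\frac{|v|+1}2$, so this error is at most $C\epsilon q^{-|v|/2}$. Comparing (7) with (9) gives

$$\|\widetilde G_t-G_t\|_\infty\le C\epsilon\sum_vq^{(v^2-|v|)/2}+C\sum_{|v|>M}q^{v^2/2}\le C\epsilon.$$

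The second estimate follows from this and the first. ∎

In the next section we will compute $W_v$ at the unobserved shifts $j\alpha$, $0\le j\le J$, and interpolate at $N$ of them. To choose these, let $\delta:=\min_{1\le j\le M}\langle2j\alpha\rangle$, let $p$ attain the minimum, and set

$$(r,N):=\begin{cases}(1,M)&\text{if }\delta\ge h,\\ (p\lceil h/\delta\rceil,M)&\text{if }\delta<h\text{ and }\epsilon/\delta\le q^{p^2/2},\\ (1,p)&\text{otherwise,}\end{cases}\qquad J:=rN.\tag{10}$$

When the orbit nearly closes after $p$ steps, we thus either follow it for a long time or stop before it closes, whichever costs less. Fix $\theta'$ midway between $\theta$ and $\frac1{1+2\beta}$.

**Lemma 3.** *With distances taken modulo $2\pi$, the following hold.*

*(a) The points $2rb\alpha$, $0\le b<N$, are at distance at least $h$ from one another.*

*(b) Each point $2j\alpha$, $0\le j\le J$, is within $2Mh$ of some $2b\alpha$ with $0\le b\le M$.*

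*(c) $J\epsilon+q^{N^2/2}\le CM\epsilon^{\theta'}$.*

*Proof.* In the first case of (10), all three claims are immediate, since $q^{M^2/2}\le\epsilon$.

In the second case, $2r\alpha\equiv\pm\lceil h/\delta\rceil\delta$, and $h\le\lceil h/\delta\rceil\delta\le2h$. As $2Mh<\pi$, this proves (a). Writing $j=ap+b$ with $0\le b<p$, we have $a\delta\le M\lceil h/\delta\rceil\delta\le2Mh$, which proves (b). We also note that $J\le2M^2h/\delta\le1/\delta$.

In the third case, (b) holds because $J=p\le M$. Write $2\alpha=(2\pi a\pm\delta)/p$ with $a\in\mathbb Z$. The minimality of $\delta$ forces $\gcd(a,p)=1$. Hence $\langle2b\alpha\rangle\ge2\pi/p-\delta\ge h$ for $1\le b<p$, which proves (a).

It remains to prove (c) in the last two cases. With $w:=q^{p^2/2}$, both give

$$J\epsilon+q^{N^2/2}\le M\epsilon+\min(\epsilon/\delta,\,w).$$

Write $\theta'=\frac1{1+2\beta'}$, so that $\beta'>\beta$. By the definition of $\beta$, we have $\delta\ge cq^{\beta'p^2}=cw^{2\beta'}$. Either $w\le\epsilon^{\theta'}$, or else $\epsilon/\delta\le C\epsilon^{1-2\beta'\theta'}=C\epsilon^{\theta'}$. ∎

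## IV. Angular Synchronization

Since $H_\alpha(x)/H_0(x)=P(x+2\alpha)/P(x)$, we have

$$H_{j\alpha}(x)=H_0(x)\prod_{b=0}^{j-1}\frac{H_\alpha(x+2b\alpha)}{H_0(x+2b\alpha)}\tag{11}$$

wherever the denominators are nonzero. To use this identity with noisy data, we must keep the denominators away from zero.

A nonzero trigonometric polynomial $T$ of degree at most $D$ can be written as $\zeta e^{-iDx}\prod_j(e^{ix}-z_j)$, with at most $2D$ factors. We call the numbers $\arg z_j$ its *root angles*.

**Lemma 4.** *If $x$ is at distance at least $h$ from every root angle of $T$, then $|T(x)|\ge(h/\pi)^{2D}\|T\|_\infty$. Consequently,*

$$\|P\|_\infty^2\le\gamma^{-1}\|H_0\|_\infty.\tag{12}$$

*Proof.* With $y=x-\arg z$, we have

$$|e^{ix}-z|^2=(1-|z|)^2\cos^2(y/2)+(1+|z|)^2\sin^2(y/2).$$

So each factor of $T$ has modulus at least $(1+|z_j|)h/\pi$ at $x$, and at most $1+|z_j|$ everywhere. This proves the first claim.

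For (12), we may assume $P\ne0$. Since $4Mh<2\pi$, there is an $x$ such that both $x$ and $-x$ are at distance at least $h$ from the root angles of $P$. Apply the first claim at these two points with $D=M/2$. ∎

Let $A:=\|\widetilde G_0\|_\infty$, and suppose first that

$$A>100\,J\gamma^{-3}C_0\epsilon.\tag{13}$$

We choose a grid $\mathcal X=\{x_0+\pi a/M:0\le a<2M\}$ such that all the points $x+2b\alpha$, with $x\in\mathcal X$ and $0\le b\le M$, are at distance at least $(2M+1)h$ from the root angles of $\widetilde G_0$. This is possible, because the excluded values of $x_0$ lie in finitely many arcs of total length at most

$$2M\cdot2M\cdot(M+1)\cdot2(2M+1)h\le48M^4h<2\pi.$$

For $x\in\mathcal X$ and $0\le j\le J$, we define

$$Q_j(x):=\widetilde G_0(x)\prod_{b=0}^{j-1}\frac{\widetilde G_\alpha(x+2b\alpha)}{\widetilde G_0(x+2b\alpha)}.\tag{14}$$

If (13) fails, we instead take $x_0=0$ and $Q_j=0$.

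**Lemma 5.** *For all $x\in\mathcal X$ and $0\le j\le J$,*

$$|Q_j(x)-H_{j\alpha}(x)|\le200\,J\gamma^{-4}C_0\epsilon.$$

*Proof.* By (12) and Lemma 2,

$$|H_{j\alpha}(x)|\le\|P\|_\infty^2\le\gamma^{-1}(A+C_0\epsilon).$$

This proves the lemma when (13) fails. When (13) holds, it gives $\|P\|_\infty^2\le2A/\gamma$.

In that case, let $y_b:=x+2b\alpha$ for $0\le b\le J$. By Lemma 3(b), every $y_b$ is at distance at least $h$ from the root angles of $\widetilde G_0$. Lemma 4 gives $|\widetilde G_0(y_b)|\ge\gamma A$, and therefore $|H_0(y_b)|\ge\gamma A/2$. For $b<J$, it follows that

$$|H_\alpha(y_b)|=|P(y_{b+1})||P(-y_b)|\ge\frac{|H_0(y_{b+1})||H_0(y_b)|}{\|P\|_\infty^2}\ge\frac{\gamma^3A}8.$$

Each of the at most $3J$ function values in (14) thus approximates its counterpart in (11) with relative error at most

$$\xi:=\frac{8C_0\epsilon}{\gamma^3A}<\frac{0.08}J.$$

Hence $Q_j(x)=e^zH_{j\alpha}(x)$ for some $|z|\le6J\xi<1/2$. Using $|e^z-1|\le2|z|$, we conclude that

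$$|Q_j(x)-H_{j\alpha}(x)|\le12J\xi\cdot\frac{2A}\gamma=192\,J\gamma^{-4}C_0\epsilon.\qquad∎$$

For $\sigma\in\{0,1\}$ and $0\le j\le J$, let

$$V_{2n+\sigma,j}:=\frac{q^{-\sigma/2}}{2M}\sum_{x\in\mathcal X}Q_j(x)\,e^{-i\sigma(x+j\alpha)}.\tag{15}$$

Since $2M>M+1$, the grid $\mathcal X$ computes the $\sigma$-th Fourier coefficient of $H_{j\alpha}$ exactly. Lemmas 2 and 5, together with (7), therefore give

$$|V_{v,j}-W_v(j\alpha)|\le CJ\gamma^{-4}\epsilon\qquad\text{whenever }\lfloor v/2\rfloor\in\mathcal B.\tag{16}$$

This covers every $v=k+l$ with $k,l\in\mathcal B$. For such $v$, the set $I_v:=\{k:-N<2k-v\le N\}$ consists of $N$ consecutive integers. We solve the linear system

$$\sum_{k\in I_v}a_k\,e^{i(2k-v)rb\alpha}=V_{v,rb},\qquad0\le b<N,\tag{17}$$

put $a_k:=0$ for $k\notin I_v$, and define $X_{k,v-k}:=q^{-(2k-v)^2/2}a_k$.

*Proof of the upper bound in Theorem 2.* Let $a_k^*:=u_k\overline{u_{v-k}}\,q^{(2k-v)^2/2}$. Then

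$$W_v(t)=\sum_ka_k^*e^{i(2k-v)t}\qquad\text{and}\qquad\sum_{k\notin I_v}|a_k^*|\le Cq^{N^2/2}.$$

By (16), the numbers $a_k^*$ satisfy each equation in (17) up to an error of $C(J\gamma^{-4}\epsilon+q^{N^2/2})$.

Apart from unimodular row factors, (17) is a Vandermonde system with nodes $e^{2irb\alpha}$. By Lemma 3(a), these nodes are at least $2h/\pi$ apart. Their Lagrange polynomials are therefore bounded on the unit circle by $(\pi/h)^{N-1}\le\gamma^{-1}$. The entries of the inverse Vandermonde matrix are coefficients of these polynomials, so they obey the same bound. Using Lemma 3(c), we obtain for every $k$

$$|a_k-a_k^*|\le CM\gamma^{-5}\big(J\epsilon+q^{N^2/2}\big)\le CM^2\gamma^{-5}\epsilon^{\theta'}.$$

By (8), the right side is at most $C\epsilon^\theta$. This proves (3). ∎

To pass from $\mathbf X$ to $f$, Algorithm 2 adds phase differences along the large coefficients, in the manner of [1].

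*Proof of Theorem 3.* Let $\tau$ and $S$ be as in Algorithm 2, and put

$$K:=\Big\lfloor\sqrt{\tfrac{\theta\log\epsilon}{2\log q}}\Big\rfloor,\qquad S':=\{k:|u_k|\ge2\tau\}.$$

For small $\epsilon$, estimate (3) gives

$$|X_{k,l}-u_k\overline{u_l}|\le C\epsilon^{3\theta/4}\le\tau^5\qquad\text{for }k,l\in\mathcal B,\ |k-l|\le K.$$

It follows that $S'\cap\mathcal B\subseteq S$, and that every $k\in S$ satisfies

$$|u_k|\ge\tau,\qquad\big||X_{k,k}|^{1/2}-|u_k|\big|\le\tau^4.$$

In particular $|S|\le\tau^{-2}$, and $|\widehat{f_e}(k)|\le2|u_k|$ for all $k$.

Call $\Gamma\subseteq S$ a *run* if it consists of consecutive elements of $S$ whose gaps are at most $K$. The empty set is allowed. For neighbors $k,l$ in a run,

$$\big|e^{i\arg X_{k,l}}-e^{i\arg(u_k\overline{u_l})}\big|\le2\tau^3.$$

So the recovered phase factors on $\Gamma$ are correct to within $2\tau$, up to one common factor. By Parseval's identity, every run satisfies

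$$\min_\vartheta\|e^{i\vartheta}f-f_e\|_{L^2}\le C\tau+C\Big(\sum_{k\notin\Gamma}|u_k|^2\Big)^{1/2}.\tag{18}$$

Splitting at $|k|=\tau^{-2/(2s+1)}$ and using $\|f\|_{H^s}\le1$, we also have

$$\sum_{k\notin S'}|u_k|^2\le C\tau^{4s/(2s+1)}.\tag{19}$$

Since $\epsilon\ge q^{d/4}$, we have $K\le K^2\le d/8$. Thus the run $\Gamma=S\cap[-K/2,K/2]$ contains every element of $S'$ in that interval. By (18) and (19), the error is at most $C(\tau^{2s/(2s+1)}+K^{-s})$. This proves the first bound.

Now let $f$ have $\kappa$ Fourier decay, and let $\epsilon$ be so small that $K\ge\kappa$. Suppose consecutive elements $k<l$ of $S'$ had $l-k>\kappa$. Then $n=\lfloor(k+l)/2\rfloor$ would satisfy $D_n<2\tau\le\min(D_k,D_l)$. This is impossible, because $|n|\le\max(|k|,|l|)$. Hence $S'\cap\mathcal B$ lies in a single run, and (18) and (19) give the bound $C(\tau^{2s/(2s+1)}+d^{-s})$. ∎

---

**Algorithm 1** Wigner Deconvolution and Propagation Along an Irrational Rotation

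**Inputs:** The parameters $q,\alpha,\eta$ and measurements satisfying (2).

**Steps**

1. Compute $M$, and choose $r,N,J$ by (10).
2. Compute $\widetilde W_v(0)$ and $\widetilde W_v(\alpha)$ from (6), summing over $\Omega$.
3. For each $n\in\mathcal B$, form $\widetilde G_0$ and $\widetilde G_\alpha$ as in (9).
4. If (13) holds, choose $\mathcal X$ and evaluate (14). Otherwise set $Q_j=0$.
5. Compute $V_{2n,j}$ and $V_{2n+1,j}$ by (15).
6. For each $v\in\mathcal B+\mathcal B$, solve (17) and set $X_{k,v-k}=q^{-(2k-v)^2/2}a_k$.

**Output:** The matrix $\mathbf X=(X_{k,l})_{k,l\in\mathcal B}$.

---

**Algorithm 2** Thresholded Angular Synchronization

**Inputs:** The matrix $\mathbf X$ and the threshold $\tau=\epsilon^{\theta/10}$.

**Steps**

1. List $S=\{k\in\mathcal B:|X_{k,k}|\ge2\tau^2\}$ as $k_1<k_2<\cdots$.
2. Set $\vartheta_1=0$ and $\vartheta_{j+1}=\vartheta_j+\arg X_{k_{j+1},k_j}$.

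**Output:** $f_e(x)=\sum_j|X_{k_j,k_j}|^{1/2}e^{i\vartheta_j}e^{ik_jx}$.

---

## V. Lower Bounds

*Proof of the lower bound in Theorem 2.* Let $\theta>\frac1{1+2\beta}$. Choose $\beta'\ge0$ with $\theta(1+2\beta')>1$, taking $\beta'<\beta$ if $\beta>0$ and $\beta'=0$ otherwise. Then $|\sin p\alpha|\le q^{\beta'p^2}$ for infinitely many $p$.

For such $p$, let $f_\pm(x):=1\pm ie^{ipx}$. By (4), their measurements at $t\in\mathcal L_\alpha$ differ by

$$4q^{(\omega-1/4)^2+(\omega-1/4-p)^2}|\sin pt|\le4q^{(1+2\beta')p^2/2}=:\eta.$$

Take $d$ so large that $p\in\mathcal B$ and $q^{d/4}\le\eta$. The exact data of $f_+$ satisfy (2) for both functions, while the two values of $u_p\overline{u_0}$ differ by $2$. Any estimator satisfying (3) would therefore give

$$1\le Cq^{-p^2/2}(2\eta)^\theta,$$

which fails for large $p$. If $\theta>1$, we may take $\beta'=0$, and the argument then applies to all real $t$. ∎

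For three shifts we use the following consequence of [12] (see also [13]): *if the moduli of $K$ linear functionals determine every vector in $\mathbb C^n$ up to a global phase, then $K\ge4n-4-2\log_2n$.* In particular, $\mathbb C^{32}$ requires at least $114$ functionals.

*Proof of Theorem 1(b).* Let $f=\sum_{j=1}^{32}a_j\delta_{y_j}$, where $y_j=-\pi+\pi(2j-1)/32$. Then

$$Y_\omega(t)=\frac1{4\pi^2}\Big|\sum_ja_j\,m(y_j-t)\,e^{-i\omega y_j}\Big|^2$$

has period $32$ in $\omega$. Three shifts thus provide the moduli of only $96$ linear functionals of $(a_j)\in\mathbb C^{32}$. ∎

*Proof of Theorem 1(c).* Associate with $f$ the function $F(z):=\sum_ku_kq^{k^2}z^k$. By (4),

$$Y_\omega(t)=q^{2(\omega-1/4)^2}\big|F(q^{1/2-2\omega}e^{it})\big|^2.\tag{20}$$

Consider the $32$-dimensional space of functions with $u_k=b_kq^{k^2/32}$, where $(b_k)$ has period $32$. Completing the square shows that on this space

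$$F(q^{66}z)=q^{-1056}z^{-32}F(z).$$

So the measurements with $0\le\omega<33$ determine all the others, and three shifts amount to only $99$ functionals. Hence two inequivalent members $F_1,F_2$ of the space have the same measurements.

By (20), the same is true of $\Pi F_1$ and $\Pi F_2$ for any nonzero polynomial $\Pi$. Multiplying $F$ by $z^j$ replaces $u_k$ with $u_{k-j}q^{j^2-2jk}$, which still has Gaussian decay. Thus $\Pi F_1$ and $\Pi F_2$ correspond to inequivalent smooth periodic functions that depend linearly on $\Pi$.

Requiring their derivatives of orders $0,\dots,s$ to vanish at $\pi$ imposes $2s+2$ homogeneous linear conditions. Some nonzero $\Pi$ of degree at most $2s+2$ satisfies them. Restricting both functions to $[-\pi,\pi]$ and extending by zero gives the required pair. ∎

*Proof of Theorem 1(d).* We may assume that $m\not\equiv0$ and that all shifts lie in $t_1+\frac{2\pi}L\mathbb Z$ for some $L\in\mathbb N$. Let $\chi(x):=\exp(-1/\sin^2(Lx))$, extended continuously, and put

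$$f_\pm(x):=\overline{m(-x-t_1)}\,\chi(x)\,(1\pm ie^{iLx}).$$

These periodic functions are smooth and vanish to infinite order at $\pm\pi$. They are inequivalent, since their ratio is not constant on any interval where it is defined.

For a shift $t$, let $g_\pm(x):=f_\pm(x)m(x-t)$. As $\chi$ is even and has period $2\pi/L$, substitution gives

$$g_-(x)=\overline{g_+(t-t_1-x)}.$$

Hence $|\widehat{g_+}(\omega)|=|\widehat{g_-}(\omega)|$ for all $\omega\in\mathbb Z$. Restricting $f_\pm$ to $[-\pi,\pi]$ and extending by zero completes the proof. ∎

## VI. Future Work

Our lower bound for arbitrary gratings uses point masses. We do not know whether three shifts of some other smooth grating could determine every function in $L^2(-\pi,\pi)$. We have also not decided whether (3) holds at the critical exponent itself, or whether the noiseless rate $d^{-s/2}$ can be improved without a condition on gaps. In two dimensions, it would be interesting to know whether the eight shifts of Remark 3 can be reduced to four. Finally, our analysis assumes exact arithmetic and has large constants, so the numerical behavior of Algorithm 1 remains to be studied.
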